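\documentclass{article}
\usepackage[a4paper,total={5.8in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\intercal}}
\newcommand{\wh}{\widehat}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\cP}{\mathcal{P}_n}
\title{Efficient Inference in High-dimensional Poisson Regression with an Unbounded Linear Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The means of count outcomes often spread over several orders of magnitude. This paper constructs an asymptotically normal estimator of an arbitrary linear functional in $k$-sparse Poisson regression with $n$ observations and $p$ covariates. It needs neither a bound on the linear predictor nor a sparse inverse Hessian. In the setting of Rakshit and Guo (2024), it weakens the sparsity condition to $s:=k\log(np)=o(\sqrt n)$, and its variance is asymptotically at most the inverse Fisher information. For the coefficient of a binary treatment, we show that the Fisher variance can be attained if and only if the conditional means satisfy a Lindeberg-type condition. When the baseline linear predictor is $N(0,\sigma^2)$, the condition reads $\sqrt{2\log(n/s^2)}-\sigma\to\infty$. Beyond this threshold the minimax exponent passes through two further phases, and the same estimator attains it in both.
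\end{abstract}

\section{Introduction}
Count outcomes are now routinely recorded together with more covariates than observations. We study the model
\begin{equation}\label{model}
y_i\mid X_i\sim\Poi(\mu_i),\qquad \mu_i=e^{X_i\T\beta},\qquad 1\le i\le n,
\end{equation}
where the pairs $(X_i,y_i)$ are i.i.d.\ and $\beta\in\R^p$ has at most $k$ nonzero entries. The goal is a confidence interval (CI) for $\theta=x_*\T\beta$, where $x_*\neq0$ is arbitrary, and a test of $H_0:\theta=0$.

Rakshit and Guo \cite[Theorem 1]{RG} proved asymptotic normality of a bias-corrected estimator of $\theta$ for sub-Gaussian designs, under the conditions
\begin{equation}\label{old}
\max_i|X_i\T\beta|\le C\qquad\text{and}\qquad k\log p\,(\log n)^{3/2}=o(\sqrt n).
\end{equation}
They left open whether the first condition can be relaxed. It excludes Gaussian designs with a signal of constant size. Their reweighting also costs precision. For a centered covariate with zero coefficient that is independent of the others, their variance formula, evaluated at the population projection direction, is $\E\mu_i\cdot\E\mu_i^{-1}$ times the inverse Fisher information.

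When the means are unbounded, a few observations may carry most of the information. It is then no longer clear that the Fisher variance is attainable. We determine when it is, and what replaces it otherwise.

\subsection{Main Results and Contributions}
Write $s=k\log(np)$, and let $\Lambda=n\E\mu_i$ be the expected total count.
\begin{enumerate}
\item \emph{No bound on the linear predictor.} Theorem \ref{thm:normal} gives asymptotic normality for every loading. For symmetric sub-Gaussian designs, $s=o(\sqrt n)$ yields CIs of length $O_P(\|x_*\|_2/\sqrt n)$ uniformly over \emph{all} $k$-sparse $\beta$. If $\|\beta\|_2$ is bounded, and in particular under \eqref{old}, symmetry is not needed and the variance is asymptotically at most the Fisher variance (Corollary \ref{cor:simple}).
\item \emph{A necessary and sufficient condition for efficiency.} Weight each observation in proportion to its mean. Under a design condition, the Fisher variance is attained if $s^2(1+\mu_i)/\Lambda\to0$ in probability under this weighting (Theorem \ref{thm:eff}). For a treatment coefficient, no procedure attains it otherwise (Theorem \ref{thm:iff}). The criterion covers rare events as well as very large counts.
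\item \emph{Optimal inference beyond the threshold.} When the condition fails, the role of the Poisson information is taken by the information of a negative binomial model. Corollary \ref{cor:all} makes this exact, constants included, under a regularity condition. Theorem \ref{thm:gauss} gives the full phase diagram for Gaussian linear predictors.
\end{enumerate}

\subsection{Related Work}
Bias correction of the Lasso originates in \cite{ZZ,vdG14,JM}. Arbitrary loadings were treated in \cite{CCG} for linear regression and in \cite{GRHC} for logistic regression. The closest work is \cite{RG}.

Liang and Tan \cite{LT} handle dense loadings in generalized linear models and allow misspecification, which we do not. They require a sparse inverse Hessian and $k\sqrt{\log n}\log(p\vee n)=o(\sqrt n)$. Li and Lu \cite{LL} prove a Bernstein--von Mises theorem that permits unbounded Poisson means. They assume a minimum signal strength and, for random designs with unbounded means, a bounded $\|\beta\|_2$. Lerasle and Roche \cite{LR} study the effect of signal strength on the unpenalized Poisson maximum likelihood estimator under Gaussian design.

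Cai and Guo \cite{CG} obtained the minimax CI length $n^{-1/2}+k\log p/n$ for a coordinate in the linear model; see Xie and Huang \cite{XH} for general loadings. We follow \cite{CG} in hiding a sparse correlation between the target covariate and the others. Here that correlation has to vary with the conditional mean, and the Poisson model has no free noise variance with which to match moments. Lemmas \ref{lem:overlap} and \ref{lem:reduce} deal with these two points.

The building blocks of our estimator are known. We use count splitting \cite{Neu}, the negative binomial pseudo-likelihood \cite{GMT} (see \cite{ZJ} for a penalized version), optimization over observation weights \cite{AIW}, the additional constraint of \cite{CCG}, and the relative residuals of \cite{RG}. The analysis of the initial estimator is a self-concordance argument as in \cite{Bach,RG}. What we add is the capping of the means at two different levels, and the proof that this is optimal.

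\subsection{Organization and Notation}
Section \ref{sec:method} describes the method and Section \ref{sec:theory} its properties, including the lower bounds. Section \ref{sec:gauss} applies them to Gaussian linear predictors. Section \ref{sec:proofs} contains the proofs.

Limits are taken as $n\to\infty$ along arbitrary sequences of models, so the conclusions are uniform over classes on which the assumptions hold uniformly. We put $\ell=\log(np)$ and $s=k\ell$ with $1\le k\le p$. The triple $(X,\mu,y)$ is a generic observation, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\TV$ is total variation distance. The constants $c,C>0$ do not depend on $n$. For a \emph{level} $t\in(0,\infty]$, define
\[
w_t=\frac{\mu}{1+\mu/t},\qquad \Lambda(t)=n\E w_t,\qquad I(t)=n\E[w_tXX\T],\qquad V(t)=x_*\T I(t)^{-1}x_*,
\]
and let $Q_t$ be the probability measure with density $w_t/\E w_t$. For finite $t$, $I(t)$ is the information of a negative binomial regression with size parameter $t$, and $N(t)=\Lambda(t)/t$ is an effective sample size. The function $\Lambda(\cdot)$ increases, while $N(\cdot)$ and $V(\cdot)$ decrease. We write $\Lambda=\Lambda(\infty)$ and $Q=Q_\infty$, and call $V(\infty)$ the Fisher variance.

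\section{Inference for Linear Functionals}\label{sec:method}
The method uses a fraction $\rho\in(0,1/2]$ and two finite levels $M\le L$. Below, $A$ is a sufficiently large absolute constant and $K$ is the design bound in Condition (C2).

Draw $y_i'\sim\mathrm{Binomial}(y_i,\rho)$ independently. Given the covariates, $y_i'$ and $y_i-y_i'$ are independent Poisson variables. Let $\mathcal F$ be the $\sigma$-field generated by $(X_i,y_i')_{i\le n}$, and put $\wh N(t)=\sum_i y_i'/(\rho t+y_i')$. The initial estimator is
\begin{equation}\label{lasso}
\wh\beta\in\arg\min_b\ \mathcal L(b)+\lambda\|b\|_1,\qquad
\mathcal L(b)=\sum_{i=1}^n\Big\{(y_i'+\rho L)\log\big(L+e^{X_i\T b}\big)-y_i'X_i\T b\Big\},
\end{equation}
with $\lambda=AK\{\rho L\wh N(L)\ell\}^{1/2}$. The loss is convex and its gradient at $\beta$ has mean zero.

Next we thin the remaining counts so that their fitted means are below $M$. With $\wh\mu_i=e^{X_i\T\wh\beta}$, set
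\[
\wh q_i=\frac{\wh\mu_i}{M+\wh\mu_i},\qquad \wh w_i=(1-\rho)M\wh q_i,\qquad \widetilde y_i\sim\mathrm{Binomial}(y_i-y_i',\,1-\wh q_i).
\]
Write $\Delta=\wh\beta-\beta$ and $d_i=X_i\T\Delta$. Given $\mathcal F$, the $\widetilde y_i$ are independent and exactly $\Poi(\wh w_ie^{-d_i})$. For $\mathcal F$-measurable weights $\wh v_i$, define
\begin{equation}\label{est}
\wh\theta=x_*\T\wh\beta+\sum_i\wh v_i\Big(\frac{\widetilde y_i}{\wh w_i}-1\Big),\qquad \wh V=\sum_i\frac{\wh v_i^2}{\wh w_i}.
\end{equation}
The error decomposes as
\begin{equation}\label{decomp}
\wh\theta-\theta=\sum_i\frac{\wh v_i}{\wh w_i}\big(\widetilde y_i-\wh w_ie^{-d_i}\big)+\Big(x_*-\sum_i\wh v_iX_i\Big)\T\Delta+\sum_i\wh v_i\big(e^{-d_i}-1+d_i\big).
\end{equation}
With $\wh S=\sum_i\wh q_i$, we let $\wh v\in\R^n$ minimize $\sum_iv_i^2/\wh q_i$ subject to
\begin{align}
\Big\|\sum_iv_iX_i-x_*\Big\|_\infty&\le AK^4\|x_*\|_2\,(\ell/\wh S)^{1/2},\label{con1}\\
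\sum_iv_iX_i\T x_*&\ge\|x_*\|_2^2/2,\label{con2}\\
|v_i|&\le AK^3\|x_*\|_2\,\ell^{1/2}\,\wh q_i/\wh S\qquad(1\le i\le n).\label{con3}
\end{align}
Constraint \eqref{con1} controls the second term of \eqref{decomp}, \eqref{con2} bounds the variance from below, and \eqref{con3} yields a central limit theorem. Under the conditions below, both programs have solutions with probability tending to one. With $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$, the CI and the test are
\[
\mathrm{CI}_\alpha=\big[\wh\theta-z_{\alpha/2}\wh V^{1/2},\ \wh\theta+z_{\alpha/2}\wh V^{1/2}\big],\qquad \varphi_\alpha=\mathbf 1(0\notin\mathrm{CI}_\alpha).
\]
The reason for using two levels is that estimating $\beta$ needs an effective sample size of only about $s$, while removing the bias needs a larger one.

\section{Theoretical Properties}\label{sec:theory}
We use the following conditions, in which $u$ ranges over unit vectors.
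\begin{enumerate}
\item[(C1)] $\E\exp\{(X\T u)^2/K_0^2\}\le2$ and $\E(X\T u)^2\ge K_0^{-2}$ for a constant $K_0\ge1$.
\item[(C2)] At each level $t$ under consideration, $\E_{Q_t}\exp\{(X\T u)^2/K^2\}\le2$ and $\E_{Q_t}(X\T u)^2\ge K^{-2}$. Here $K\ge K_0$ may grow with $n$.
\item[(C3)] $1\le M\le L$, $\rho L\ge1$, and
\[
\delta_1:=\frac{K^8s}{N(L)}\to0,\qquad \delta_2:=\frac{K^{16}s^2M}{\rho^2\Lambda(L)}\to0 .
\]
\end{enumerate}
The fraction $\rho$ is deterministic. The levels may be $\mathcal F$-measurable, with values in a deterministic set $\mathcal T$ of at most $n$ levels. In that case (C2) is required on $\mathcal T$ and (C3) in probability.

Condition (C1) is the design condition of \cite{RG} without the bound on $X\T\beta$. Condition (C2) asks the same of the weighted design, and it often follows from (C1).

\begin{lemma}\label{lem:design}
Suppose that {\rm(C1)} holds.
\begin{enumerate}
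\item[(a)] Let $X\T\beta=\eta_n+\zeta$, where $\eta_n\in\R$ is arbitrary and $\E e^{\zeta^2/B^2}\le2$ for a constant $B$. Then {\rm(C2)} holds at all levels with bounded $K$.
\item[(b)] If $\lambda_{\min}(\E[(\mu\wedge1)XX\T])\ge c$, then {\rm(C2)} holds at $t=2$ with bounded $K$, and $\Lambda(2)\asymp n$. The hypothesis holds for every $\beta$ if $X$ and $-X$ have the same law.
\item[(c)] If $X\sim N(0,\Sigma)$ and $\sigma^2=\beta\T\Sigma\beta$, then {\rm(C2)} holds at all levels with $K=C(1+\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:lasso}
Under {\rm(C1)--(C3)}, with probability tending to one,
\[
\|\Delta\|_2\le CK^3\sqrt{\frac{s}{\rho\Lambda(L)}},\qquad \|\Delta\|_1\le4\sqrt k\|\Delta\|_2,\qquad \max_i|d_i|\le C\sqrt{\delta_2}.
\]
\end{proposition}

\subsection{Guarantees for Inference for \texorpdfstring{$x_*\T\beta$}{the linear functional}}
\begin{lemma}\label{lem:var}
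Under {\rm(C1)--(C3)}, with probability tending to one, \eqref{con1}--\eqref{con3} are feasible and
\[
\frac{c\|x_*\|_2^2}{K^2\Lambda(M)}\le\wh V\le\frac{1+o_P(1)}{1-\rho}\,V(M).
\]
Moreover, $V(M)\le K^2\|x_*\|_2^2/\Lambda(M)$.
\end{lemma}

\begin{theorem}\label{thm:normal}
Under {\rm(C1)--(C3)}, for every $x_*\ne0$,
\begin{equation}\label{clt}
(\wh\theta-\theta)/\wh V^{1/2}\longrightarrow_dN(0,1).
\end{equation}
\end{theorem}

\begin{proposition}\label{prop:test}
Under {\rm(C1)--(C3)}, $\PP(\theta\in\mathrm{CI}_\alpha)\to1-\alpha$. If $M$ is deterministic and $\theta=h\{V(M)/(1-\rho)\}^{1/2}$ for a fixed $h$, then
$\liminf\PP(\varphi_\alpha=1)\ge\Phi(h-z_{\alpha/2})+\Phi(-h-z_{\alpha/2})$.
\end{proposition}

The next theorem says when capping the means costs nothing.

\begin{theorem}\label{thm:eff}
Suppose that {\rm(C1)} holds and that {\rm(C2)} holds at all levels in $[1,\infty]$. Suppose also that $\E_Q(X\T u)^4\le C\{\E_Q(X\T u)^2\}^2$, which is automatic if $K$ is bounded or $X$ is Gaussian. If
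\begin{equation}\label{lind}
K^{16}s^2(1+\mu)/\Lambda\longrightarrow0\quad\text{in $Q$-probability},
\end{equation}
then there are deterministic $\rho,L,M$ for which \eqref{clt} holds and $\wh V\le(1+o_P(1))V(\infty)$.
\end{theorem}

The conclusion is an inequality because sparsity can allow a variance below $V(\infty)$ when $I(\infty)^{-1}x_*$ is dense; see \cite{vdG19} for the linear model.

\begin{corollary}\label{cor:simple}
{\rm(a)} In the setting of Lemma \ref{lem:design}(a), the conclusion of Theorem \ref{thm:eff} holds if $s^2=o(n(1\wedge e^{\eta_n}))$. When $\eta_n=0$, one may take any $\rho\to0$ with $\rho^3\gg s^2/n$, and $L=M=1/\rho$.

{\rm(b)} In the setting of Lemma \ref{lem:design}(b), let $s=o(\sqrt n)$, $\rho=1/2$ and $L=M=2$. Then \eqref{clt} holds and $\wh V=O_P(\|x_*\|_2^2/n)$, however large $\beta$ is.
\end{corollary}

Part (a) with $\eta_n=0$ covers every $\beta$ of bounded Euclidean norm, and every model in Theorem 1 of \cite{RG}. Under \eqref{old}, the choice $\rho=(\log n)^{-1/3}$ works without knowledge of $k$.

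\emph{Choosing the levels from the data.} Fix $\rho\to0$ and suppose that (C2) holds on $\mathcal T=\{2^j/\rho:0\le j<n\}$. Compute $\delta_1$ and $\delta_2$ with $\wh N(L)$ and $L\wh N(L)$ in place of $N(L)$ and $\Lambda(L)$. Among the pairs $M\le L$ for which both are at most $\rho$, take one with the largest $M$. Suppose that some deterministic pair $M^*\le L^*$ in $\mathcal T$ has $\delta_1,\delta_2\le\rho/3$. Then \eqref{Nhat} below shows that the selected pair satisfies (C3), and that $V(M)\le V(M^*)$ with probability tending to one.

\subsection{Optimality}\label{sec:lower}
To allow general distributions of the means, fix a baseline covariate $Z\in\R^{p_0}$ and a coefficient $\beta^0$, and put $\mu^0=e^{Z\T\beta^0}$. Define $\Lambda^0(t)$, $N^0(t)$, $\Lambda^0$ and $Q^0$ from $\mu^0$ as before.
\begin{enumerate}
\item[(C4)] $4\le k\le p^\gamma$ for a constant $\gamma<1/2$, $\log n\le C\log p$, $p_0+1\le p/2$, $\|\beta^0\|_0\le k/2$, and $\Lambda^0$ is finite and tends to infinity.
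\end{enumerate}
Put $\kappa=1/\log(s\wedge\Lambda^0)$, so that $\kappa\to0$. Let $\cP$ consist of the models \eqref{model} with $X=(Z,T,W)$ and $k$-sparse $\beta=(\beta^0,\theta,\beta_W)$ such that the treatment $T$ is uniform on $\{-1,1\}$ and independent of $Z$, and
\[
W\mid Z,T\sim N\big(T\mathbf m(Z),D(Z,T)\big),\qquad \max\Big\{|\theta|,\ \|\beta_W\|_2,\ \sup_z\|\mathbf m(z)\|_2\Big\}\le\kappa .
\]
Here $D$ is diagonal with entries in $[1,3]$. The target is the treatment coefficient $\theta$.

\begin{lemma}\label{lem:class}
Suppose that $(Z,\beta^0)$ satisfies {\rm(C1)}, and {\rm(C2)} at level $t$. Then every member of $\cP$ does too, with $CK_0$ and $CK$ in place of $K_0$ and $K$. Uniformly over $\cP$ and such $t$,
\[
\Lambda(t)=(1+O(\kappa))\Lambda^0(t),\qquad V(t)=(1+O(\kappa))/\Lambda^0(t).
\]
\end{lemma}

So the Fisher variance is asymptotically $1/\Lambda^0$ throughout the class. Call a deterministic sequence $V_n$ \emph{attainable} if there are statistics $\wh\theta$ and $\wh V$ that satisfy \eqref{clt} and $\wh V\le(1+o_P(1))V_n$ along every sequence of models in $\cP$. These statistics are arbitrary. They may be randomized, and they may use $k$, $\beta^0$ and the law of $Z$.

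Let $\psi(x)=\log(1+x)+\frac12\log^2(1+x)$. This function is concave on $[0,\infty)$, and $\psi(x)\le x$.

\begin{theorem}\label{thm:lower}
Under {\rm(C4)} there is a constant $c_0\in(0,1]$ with the following property. Let $r=r_n$ satisfy
\begin{equation}\label{rcond}
0<r\le\kappa,\qquad n\E\psi(r^2\mu^0)\le c_0s .
\end{equation}
\begin{enumerate}
\item[(i)] Every attainable sequence $V_n\le\kappa^2r^2$ satisfies
\begin{equation}\label{nb}
\liminf_n\ V_n\,\Lambda^0\big(\epsilon/(sr^2)\big)\ge1\qquad\text{for every }\epsilon>0 .
\end{equation}
\item[(ii)] With $\theta_1^2=\min\{\kappa^2r^2,\ c_0/\Lambda^0(1/(sr^2))\}$ and $\theta_1>0$, every estimator $\wh\theta$ satisfies
$\liminf_n\sup_{\cP}\PP(|\wh\theta-\theta|\ge\theta_1/2)\ge0.3$.
\item[(iii)] If $r^4n\E[\mu^0(\mu^0\wedge1)]\to0$, then every attainable sequence satisfies $V_n/r^4\to\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:iff}
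Suppose that {\rm(C4)} holds, and that $(Z,\beta^0)$ satisfies {\rm(C1)} and {\rm(C2)} at all levels in $[1,\infty]$ with bounded $K$. Then the Fisher variance $1/\Lambda^0$ is attainable if and only if
\begin{equation}\label{iff}
s^2(1+\mu^0)/\Lambda^0\longrightarrow0\quad\text{in $Q^0$-probability}.
\end{equation}
Necessity requires only {\rm(C4)}.
\end{theorem}

Condition \eqref{iff} says two things. First, $s^2$ is small compared with the expected total count. Second, observations whose mean exceeds $\epsilon\Lambda^0/s^2$ contribute a vanishing share of that total, for each $\epsilon>0$. For means bounded above and below, \eqref{iff} reduces to $s=o(\sqrt n)$.

When $r$ is essentially the largest solution of \eqref{rcond}, the bound \eqref{nb} is exact.

\begin{corollary}\label{cor:all}
Under the assumptions of Theorem \ref{thm:iff}, let $r$ satisfy \eqref{rcond} and $sr^2\to0$. Suppose that $N^0(\epsilon_n/r^2)/s\to\infty$ whenever $\epsilon_n\downarrow0$. Then a sequence $V_n\le\kappa^2r^2$ is attainable if and only if \eqref{nb} holds, and in that case the estimator \eqref{est} attains it.
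\end{corollary}

For example, let $Z\equiv1$, $s=o(n)$ and $s^2=o(n\mu^0)$. The corollary applies with $r^2=c_0s/(n\mu^0)$, and $1/\Lambda^0(\epsilon/(sr^2))=(n\mu^0)^{-1}\{1+c_0s^2/(\epsilon n)\}$. This has the form of the squared CI length in \cite{CG}.

\section{Application to Gaussian Linear Predictors}\label{sec:gauss}
Take $Z\sim N(0,1)$ and $\beta^0=\sigma=\sigma_n\ge0$, so that $\Lambda^0=ne^{\sigma^2/2}$. Write $\log_+x=\max(\log x,0)$.

\begin{theorem}\label{thm:gauss}
Suppose that {\rm(C4)} holds.
\begin{enumerate}
\item[(i)] The Fisher variance is attainable if and only if $\sqrt{2\log_+(n/s^2)}-\sigma\to\infty$.
\item[(ii)] Let $s=n^{a+o(1)}$ and $\sigma=b\sqrt{2\log n}$, with fixed $0<a<1/2$ and $b>0$. Define
\[
e_*=1+b^2-\begin{cases}
0,& b^2\le1-2a,\\[1mm]
\dfrac{(b^2-1+2a)^2}{4b^2},&1-2a\le b^2\le1-a,\\[3mm]
\Big(b-\sqrt{1-a}+\dfrac a{2b}\Big)^2,& b^2\ge1-a .
\end{cases}
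\]
For every $\epsilon>0$, the variance $n^{-e_*+\epsilon}$ is attainable, and every estimator satisfies
$\liminf_n\sup_{\cP}\PP\big((\wh\theta-\theta)^2\ge n^{-e_*-\epsilon}\big)\ge0.3$.
\end{enumerate}
The positive statements are achieved by \eqref{est}. They also hold for every design $N(0,\Sigma)$ satisfying {\rm(C1)} and every unit loading, with $\sigma^2=\beta\T\Sigma\beta$.
\end{theorem}

A stronger signal therefore improves the optimal rate but makes the Fisher variance harder to reach. Once $b^2>1-2a$, every procedure misses it by a power of $n$, although $s\ll\sqrt n$.

\section{Discussion}
A bounded linear predictor is not needed for inference on linear functionals in sparse Poisson regression. What limits efficiency is the concentration of the expected counts on few observations, as measured by \eqref{iff}.

The results have some limits. The estimator is randomized and relies on the Poisson assumption through thinning. The powers of $K$ are not optimized, and we have not studied finite-sample performance. The upper bounds hold for all loadings, but the lower bounds concern one coordinate. The class $\cP$ contains designs that are not jointly Gaussian, and better rates may be possible when joint Gaussianity is known. Quadratic functionals are not treated here.

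\section{Proofs}\label{sec:proofs}
We use Bernstein's inequality in the following form \cite[Theorem 2.10]{BLM}. If $Y_i$ are independent and $\sum_i\E|Y_i|^j\le j!\,vb^{j-2}/2$ for all integers $j\ge2$, then each of $\pm\sum_i(Y_i-\E Y_i)$ exceeds $\sqrt{2vx}+bx$ with probability at most $e^{-x}$. Define
\[
\mathcal A=\Big\{\max_{i,j}|X_{ij}|\le2K\sqrt\ell\Big\},\qquad \mathcal C=\big\{u:\|u\|_1\le4\sqrt k\|u\|_2\big\}.
\]
By (C1), $\PP(\mathcal A^c)\le2npe^{-4\ell}\to0$.

\begin{lemma}\label{lem:conc}
Let {\rm(C2)} hold at a finite level $t$ with $N=N(t)\ge s$, and let $n\ge9$. Put $q_i=\mu_i/(t+\mu_i)$. Let $(X_i,B_i)$ be i.i.d.\ with $B_i\in\{0,1\}$, and put $\wh G=\sum_iq_iB_iX_iX_i\T$.
\begin{enumerate}
\item[(a)] For fixed unit vectors $u,u'$, with probability at least $1-4e^{-4\ell}$,
$|u\T(\wh G-\E\wh G)u'|\le CK^2\sqrt{N\ell}$ and $|\sum_iq_i-N|\le C\sqrt{N\ell}$.
\item[(b)] With probability at least $1-2e^{-2\ell}$,
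$|u\T(\wh G-\E\wh G)u|\le CK^2\sqrt{Ns}\,\|u\|_2^2$ for all $u\in\mathcal C$.
\item[(c)] On $\mathcal A$, outside an event of probability at most $e^{-2\ell}$,
$\sum_iq_i(X_i\T u)^4\le CK^4(N+s^2)\|u\|_2^4$ for all $u\in\mathcal C$.
\end{enumerate}
\end{lemma}
\textbf{Proof.} By (C2), $\sum_i\E q_i(X_i\T u)^{2j}\le Nj!K^{2j}$ for unit $u$. By Cauchy--Schwarz, Bernstein's inequality applies to $u\T\wh Gu'$ with $v=2NK^4$ and $b=K^2$. It applies to $\sum_iq_i$ with $v=N$ and $b=1$. Taking $x=4\ell$ gives (a).

Take a $1/4$-net of the unit sphere on each support of size $k$. Together these nets have at most $(9p)^k\le e^s$ points. Use $x=4s$ and a union bound over pairs of net points. The supremum of a bilinear form over $k$-sparse unit vectors is at most twice its maximum over the nets, so it is at most $CK^2\sqrt{Ns}$. By sorting coordinates, any $u\in\mathcal C$ is a sum of $k$-sparse vectors whose Euclidean norms add up to at most $\|u\|_2+\|u\|_1/\sqrt k\le5\|u\|_2$. This gives (b).

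For (c), fix a net point $u$. On $\mathcal A$ we have $(X_i\T u)^2\le4K^2s$. The variables $Y_i=q_i(X_i\T u)^4\mathbf 1\{(X_i\T u)^2\le4K^2s\}$ satisfy $\sum_i\E Y_i\le2NK^4$ and, for $j\ge2$,
\[
\sum_i\E Y_i^j\le N(j+2)!\,K^{2j+4}(4K^2s)^{j-2}\le\frac{j!}2(24NK^8)(8K^4s)^{j-2}.
\]
So $\sum_iY_i\le CK^4(N+s^2)$ with probability at least $1-e^{-4s}$. Since $u\mapsto\{\sum_iq_i(X_i\T u)^4\}^{1/4}$ is a seminorm, the same net argument and decomposition give (c). \hfill$\square$

These probabilities allow a union bound over the at most $n$ levels in $\mathcal T$, and over $O(p)$ pairs $(u,u')$ at each level. By (C3), $N(M)\ge N(L)\gg K^8s$. We may therefore use Lemma \ref{lem:conc} at the selected levels.

If $Y\sim\Poi(\nu)$ and $m\ge1$, the identity $\E[Y/(m+Y)]=\nu\E[1/(m+1+Y)]$ and Jensen's inequality give
$\nu/(m+1+\nu)\le\E[Y/(m+Y)]\le\nu/(m+\nu)$. Hence $N(t)/2\le\E\wh N(t)\le N(t)$ when $\rho t\ge1$. By Bernstein's inequality, with probability tending to one,
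\begin{equation}\label{Nhat}
0.4N(t)-C\ell\le\wh N(t)\le2N(t)+C\ell\qquad\text{for all $t\in\mathcal T$ with $\rho t\ge1$}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:design}}
By Jensen's inequality, a bound $\E e^{Y^2/K^2}\le C$ improves to the bound $2$ after $K$ is multiplied by a constant. Note also that $\log w_t$ is increasing and $1$-Lipschitz in $\log\mu$.

(a) The density $f=w_t/\E w_t$ lies between $ce^{-|\zeta|}$ and $Ce^{|\zeta|}$, so $\E f^2+\E f^{-1}\le C$. Cauchy--Schwarz gives $\E_{Q_t}\exp\{(X\T u)^2/(2K_0^2)\}\le C$, and also $(\E|X\T u|)^2\le\E f^{-1}\cdot\E_{Q_t}(X\T u)^2$. By H\"older's inequality, $\E|X\T u|\ge\{\E(X\T u)^2\}^{3/2}\{\E(X\T u)^4\}^{-1/2}\ge c$.

(b) We have $\frac23(\mu\wedge1)\le w_2\le2$. Thus $c\le\E w_2(X\T u)^2\le C(\E w_2)^{1/2}$. So $\E w_2\asymp1$ and $Q_2$ has a bounded density, which gives both parts of (C2). Under symmetry, $\E[\mathbf 1\{X\T\beta\ge0\}(X\T u)^2]\ge\E(X\T u)^2/2$.

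(c) We may assume $\sigma>0$. Put $\zeta=X\T\beta/\sigma$ and write $X\T u=a\zeta+\zeta'$, where $\zeta'$ is centered Gaussian and independent of $\zeta$. Passing to $Q_t$ changes only the law of $\zeta$. Since $w_t$ increases and $w_t/\mu$ is nonincreasing in $\zeta$, that law is stochastically between $N(0,1)$ and $N(\sigma,1)$. Its sub-Gaussian norm is therefore at most $C(1+\sigma)$, and $\E_{Q_t}\zeta^2\ge\Phi(-1)$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:lasso}}
First fix a level $L\in\mathcal T$. Write $m=\rho L$, $N=N(L)$, $\nu_i=\rho\mu_i$ and $q_i=\mu_i/(L+\mu_i)$. By (C3), it suffices to consider levels with $m\ge1$, $mN\ge4\ell^2$ and $N\ge CK^8s$ for a large $C$. Differentiation gives
\[
\nabla\mathcal L(\beta)=\sum_i(1-q_i)(\nu_i-y_i')X_i,\qquad
\nabla^2\mathcal L(\beta)=m\sum_iq_i\frac{y_i'+m}{\nu_i+m}X_iX_i\T .
\]

\emph{The score.} By Lemma \ref{lem:conc}(a), we may condition on covariates in $\mathcal A$ for which $\max_j\sum_iq_iX_{ij}^2\le C_1K^2N$. Put $z=K^{-1}\sqrt{\ell/(mN)}$, so that $z|X_{ij}|\le1$. Since $e^x-1-x\le x^2$ for $|x|\le1$ and $\nu_i(1-q_i)=mq_i$,
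\[
\log\E\big[e^{\pm z\nabla_j\mathcal L(\beta)}\mid X_1,\dots,X_n\big]\le z^2m\sum_iq_iX_{ij}^2\le C_1\ell .
\]
Hence $\|\nabla\mathcal L(\beta)\|_\infty\le(C_1+4)K\sqrt{mN\ell}$ with conditional probability at least $1-2pe^{-4\ell}$. By \eqref{Nhat}, this bound is at most $\lambda/2$ for large $A$, and $\lambda\le CK\sqrt{mN\ell}$.

\emph{The curvature.} Let $B_i=\mathbf 1\{y_i'+m\ge(\nu_i+m)/2\}$. By Cantelli's inequality,
\[
\PP(B_i=0\mid X_i)\le\frac{\nu_i}{\nu_i+(\nu_i+m)^2/4}\le\frac1{1+m}\le\frac12 .
\]
So $\nabla^2\mathcal L(\beta)\succeq m\wh G/2$ and $\lambda_{\min}(\E\wh G)\ge N/(2K^2)$. Lemma \ref{lem:conc}(b) gives $u\T\nabla^2\mathcal L(\beta)u\ge mN\|u\|_2^2/(8K^2)$ on $\mathcal C$.

By a union bound, both conclusions hold at the selected level. Let $S$ be the support of $\beta$. The optimality condition for \eqref{lasso} gives
\begin{equation}\label{basic}
0\le\{\nabla\mathcal L(\wh\beta)-\nabla\mathcal L(\beta)\}\T\Delta\le\tfrac32\lambda\|\Delta_S\|_1-\tfrac12\lambda\|\Delta_{S^c}\|_1 .
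\end{equation}
Thus $\Delta\in\mathcal C$, and $\bar d:=\max_i|d_i|\le8K\sqrt s\|\Delta\|_2$ on $\mathcal A$. As a function of the linear predictor $\eta$, the $i$th loss has second derivative $(y_i'+m)Le^\eta/(L+e^\eta)^2$, whose logarithm is $1$-Lipschitz. Since $\int_0^1e^{-x\bar d}dx\ge1/(1+\bar d)$, \eqref{basic} yields
\[
\frac{mN\|\Delta\|_2^2}{8K^2(1+\bar d)}\le\tfrac32\lambda\sqrt k\|\Delta\|_2 .
\]
Therefore $\|\Delta\|_2\le r_0(1+8K\sqrt s\|\Delta\|_2)$, where $r_0=CK^3\sqrt{s/(mN)}$. As $mN=\rho\Lambda(L)$, we have $8K\sqrt s\,r_0\le C\sqrt{\delta_2}\to0$. So $\|\Delta\|_2\le2r_0$, and all three claims follow. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:var}}
By homogeneity, assume $\|x_*\|_2=1$. Now write $N=N(M)$, $q_i=\mu_i/(M+\mu_i)$, $\wh G=\sum_iq_iX_iX_i\T$ and $G=I(M)/M$. Note that $K^4\sqrt{\ell/N}\le\sqrt{\delta_1}$. By Proposition \ref{prop:lasso} and Lemma \ref{lem:conc}(a), $\max_i|\wh q_i/q_i-1|\to0$ and $\wh S/N\to1$ in probability.

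Let $u=G^{-1}x_*$. Condition (C2) gives $\|u\|_2\le K^2/N$, and hence the bound on $V(M)$. Consider the weights $v_i^\circ=q_iX_i\T u$, for which $\sum_iv_i^\circ X_i-x_*=(\wh G-G)u$. By Lemma \ref{lem:conc}(a), every coordinate of this vector, and its inner product with $x_*$, is at most $CK^4\sqrt{\ell/N}$ in absolute value. By (C1) and a union bound over $i$ and $\mathcal T$, $\max_i|X_i\T u|\le2K^3\sqrt\ell/N$. So $v^\circ$ is feasible for large $A$.

Lemma \ref{lem:conc}(a) also gives $u\T\wh Gu\le(1+C\sqrt{\delta_1})u\T Gu$. By the optimality of $\wh v$,
\[
(1-\rho)M\wh V\le\sum_i(v_i^\circ)^2/\wh q_i\le(1+o_P(1))\,u\T Gu=(1+o_P(1))MV(M).
\]
Finally, \eqref{con2} and Cauchy--Schwarz give
$1/4\le(\sum_i\wh v_i^2/\wh q_i)\sum_i\wh q_i(X_i\T x_*)^2\le M\wh V\cdot CK^2N$. \hfill$\square$

\subsection{Proofs of Theorem \ref{thm:normal} and Proposition \ref{prop:test}}
Keep the notation of the previous proof, and divide \eqref{decomp} by $\wh V^{1/2}$. By \eqref{con1}, Proposition \ref{prop:lasso} and Lemma \ref{lem:var}, the second term is in absolute value at most
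\[
CK^4\sqrt{\frac\ell N}\cdot K^3\sqrt{\frac{ks}{\rho\Lambda(L)}}\cdot K\sqrt{MN}=CK^8s\sqrt{\frac M{\rho\Lambda(L)}}\le C\sqrt{\delta_2}.
\]
For the third term, use $|e^{-d_i}-1+d_i|\le d_i^2$, Cauchy--Schwarz and Lemma \ref{lem:conc}(c). Its square is at most
\[
\sum_i\wh w_id_i^4\le CMK^4(N+s^2)\|\Delta\|_2^4\le CK^{16}\frac{s^2\{\Lambda(M)+Ms^2\}}{\rho^2\Lambda(L)^2}\le C(\delta_2+\delta_2^2),
\]
where the last step uses $\Lambda(M)\le\Lambda(L)$ and $M\ge1$.

The first term is $\sum_ic_i(\widetilde y_i-\widetilde\nu_i)$, where $c_i=\wh v_i/(\wh w_i\wh V^{1/2})$ and $\widetilde\nu_i=\wh w_ie^{-d_i}$ are $\mathcal F$-measurable. We have $\sum_ic_i^2\widetilde\nu_i\to1$ in probability. By \eqref{con3} and Lemma \ref{lem:var},
$\max_i|c_i|\le CK^4\sqrt{\ell/(MN)}\le C\sqrt{\delta_1}$. Its characteristic function given $\mathcal F$ therefore satisfies
\[
\exp\Big\{\sum_i\widetilde\nu_i\big(e^{\mathrm izc_i}-1-\mathrm izc_i\big)\Big\}\longrightarrow e^{-z^2/2}\quad\text{in probability}.
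\]
This proves \eqref{clt}, also conditionally on $\mathcal F$, and hence the coverage statement. Under the alternative in Proposition \ref{prop:test}, the shift $\theta/\wh V^{1/2}$ is $\mathcal F$-measurable and has absolute value at least $|h|-o_P(1)$. The power of the two-sided normal test increases with the absolute shift, which gives the power bound. \hfill$\square$

\subsection{Proofs of Theorem \ref{thm:eff} and Corollary \ref{cor:simple}}\label{pf:eff}
Put $\Gamma=\Lambda/(K^{16}s^2)$. By \eqref{lind}, there is a sequence $\rho\to0$ with $Q(1+\mu>\rho^4\Gamma)\to0$. In particular $\rho^4\Gamma\ge1$ eventually. Take $L=M=\rho^3\Gamma$, so that $\rho L\ge1$. Then
\[
\bar q:=\E_Q\frac{\mu}{M+\mu}\to0,\qquad \Lambda(M)=(1-\bar q)\Lambda,\qquad \delta_1\le\delta_2=\frac\rho{1-\bar q}\to0 .
\]
So (C3) holds. By Cauchy--Schwarz and the fourth moment condition,
\begin{equation}\label{gap}
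u\T\{I(\infty)-I(M)\}u=\Lambda\,\E_Q\Big[\frac\mu{M+\mu}(X\T u)^2\Big]\le C\sqrt{\bar q}\;u\T I(\infty)u .
\end{equation}
Thus $V(M)/V(\infty)\to1$, and Theorem \ref{thm:eff} follows from Lemma \ref{lem:var} and Theorem \ref{thm:normal}.

In Corollary \ref{cor:simple}(a), $\Lambda\asymp ne^{\eta_n}$ and $\E_Q\mu\asymp e^{\eta_n}$, so Markov's inequality gives \eqref{lind}. For the explicit tuning, $\bar q=O(\rho)$ and $\delta_1\le\delta_2\asymp s^2/(\rho^3n)$, and \eqref{gap} applies again. In part (b), $\delta_1\le\delta_2\asymp s^2/n$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:class}}
Let $\chi=\theta T+W\T\beta_W$, and let $w_t^0$ be the weight computed from $\mu^0$. Then $e^{-|\chi|}\le w_t/w_t^0\le e^{|\chi|}$. Given $Z$, the vector $(T,W)$ is centered and sub-Gaussian with an absolute constant. Hence $\E[(e^{|\chi|}-1)^2\mid Z]=O(\kappa^2)$, which proves the claim about $\Lambda(t)$.

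Let $\Omega(Z)=\mathrm{diag}(ZZ\T,1,\E[D\mid Z])$. Then
\[
\E[(X\T u)^2\mid Z]=(1+O(\kappa))\,u\T\Omega(Z)u,\qquad \E[(X\T u)^4\mid Z]^{1/2}\le Cu\T\Omega(Z)u .
\]
By conditional Cauchy--Schwarz, $u\T I(t)u=(1+O(\kappa))\,u\T n\E[w_t^0\Omega(Z)]u$ for all $u$. The matrix on the right is block diagonal, with middle entry $\Lambda^0(t)$. This gives the claim about $V(t)$ and the lower bound in (C2).

For the upper bound, split $u=(u_1,u_2)$ and use $(X\T u)^2\le2(Z\T u_1)^2+2((T,W)\T u_2)^2$. For a large absolute constant $C'$, $\E[\exp\{|\chi|+2((T,W)\T u_2)^2/C'\}\mid Z]\le C$. Hence $\E_{Q_t}\exp\{(X\T u)^2/(C'K^2)\}\le C$. The same argument without weights gives (C1). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}
We apply the second moment method conditionally on the responses. This uses the following bound, whose first step adapts a convexity argument of the kind used in \cite{Fra}.

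\begin{lemma}\label{lem:overlap}
Let $\Pi=e^{-U}$ be a smooth density on $\R$ with $U''\ge1$, mean $\bar x$, and $J=\int U''\Pi<\infty$. Put $f=\Pi/\phi$ and $H=\bar x^2+2\log J$. If $G,G'$ are jointly Gaussian, standard, and have correlation $\omega\in[0,1]$, then
\[
F(\omega):=\E f(G)f(G')\le e^{4\omega H}.
\]
\end{lemma}
\textbf{Proof.} We first show that $\Pi(x)\le J\phi(x-\bar x)$. By translation, take $\bar x=0$ for this step. Write $\Pi=\phi e^{-\Psi}$ with $\Psi$ convex, and let $v$ be the variance of $\Pi$. Integration by parts shows that $J=\int(U')^2\Pi$, $\E_\Pi\Psi'=0$ and $\E_\Pi[x\Psi'(x)]=1-v$. Averaging $\Psi(x_0)\ge\Psi(x)+\Psi'(x)(x_0-x)$ over $x\sim\Pi$ gives
\[
-\Psi(x_0)\le\mathrm{KL}(\Pi\|\phi)+1-v\qquad\text{for every }x_0 .
\]
Stam's inequality \cite{Stam} states that the entropy of $\Pi$ is at least $\frac12\log(2\pi e/J)$. Hence $\mathrm{KL}(\Pi\|\phi)\le\frac12\log J-\frac12(1-v)$. The Cram\'er--Rao inequality gives $1-v\le1-1/J\le\log J$. So $-\Psi\le\log J$, as claimed.

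It follows that $f(x)\le Je^{\bar xx-\bar x^2/2}$, and so $F(1)\le e^H$. By the Hermite expansion of $f$, $F$ is a power series with nonnegative coefficients, and $F(0)=1$. If $H\le1$, convexity gives $F(\omega)\le1+\omega(e^H-1)\le1+2\omega H$. If $\omega\ge1/2$, monotonicity gives $F(\omega)\le e^{2\omega H}$.

It remains to treat $H>1$ and $\omega<1/2$. Let $x,x'$ be independent draws from $\Pi$, and put $Y=(x+x')/\sqrt2$. From the bivariate normal density,
\[
F(\omega)=\frac1{\sqrt{1-\omega^2}}\,\E\exp\Big\{\frac{\omega(x+x')^2}{4(1+\omega)}-\frac{\omega(x-x')^2}{4(1-\omega)}\Big\}\le\frac{\E e^{\omega Y^2/2}}{\sqrt{1-\omega}} .
\]
A density $e^{-U}$ with $U''\ge1$ has variance at most one \cite{BL}. Applied to the exponential tilts of $\Pi$, this gives $\E e^{zY}\le\exp(\sqrt2\bar xz+z^2/2)$. Set $z=\sqrt\omega G$ with $G$ independent of $Y$, and integrate. We obtain $\E e^{\omega Y^2/2}\le(1-\omega)^{-1/2}\exp\{\omega\bar x^2/(1-\omega)\}$. Hence $\log F(\omega)\le2\omega(1+\bar x^2)\le4\omega H$. \hfill$\square$

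Fix $|\theta|\le\kappa$, a scalar function $m$ with $|m|\le\kappa$, and a covariance function $D$. Suppose that $D$ has a common entry $\tau^2=\tau^2(Z,T)$ on a block of at least $p/5$ coordinates of $W$. Let $k'=\lfloor k/4\rfloor$. Let $\xi$ equal $k'^{-1/2}$ on a uniformly random subset of size $k'$ of that block, and zero elsewhere. Denote by $P_\xi\in\cP$ the model with $\mathbf m=m\xi$ and $\beta_W=r\xi$, and put $\bar P=\E_\xi P_\xi^{\otimes n}$.

Let $R$ be the law of $n$ i.i.d.\ observations in which, given $(Z,T)$, the vector $W\sim N(0,D)$ is independent of $y$, and
\begin{equation}\label{ref}
y\mid Z,T,g\sim\Poi(\nu),\qquad \nu=\mu^0\exp\{(\theta+rm(Z))T+r\tau g\}.
\end{equation}
Here $g\sim N(0,1)$ is unobserved and independent of $(Z,T,W)$.

\begin{lemma}\label{lem:reduce}
If $c_0$ is small enough, \eqref{rcond} holds and $n\E m(Z)^2\le c_0s$, then $\TV(\bar P,R)\to0$.
\end{lemma}
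\textbf{Proof.} Under $P_\xi$, the variable $g=(\xi\T W-Tm(Z))/\tau$ is standard normal given $(Z,T)$, and \eqref{ref} holds. So $O_i=(Z_i,T_i,y_i)$ has the same law under $P_\xi$ and $R$. Let $\Pi_i$ be the density of $\xi\T W_i/\tau_i=g_i+T_im(Z_i)/\tau_i$ given $O_i$ under $P_\xi$. It does not depend on $\xi$. The component of $W_i$ orthogonal to $\xi$ is conditionally independent of $\xi\T W_i$, with the same law under $P_\xi$ and $R$. Given all the $O_i$, the likelihood ratio is therefore $\prod_i(\Pi_i/\phi)(\xi\T W_i/\tau_i)$.

The log-density of $g$ given $O$ is $-g^2/2+yr\tau g-\nu$, up to a constant. So Lemma \ref{lem:overlap} applies to $\Pi_i$, with
\[
J_i=1+r^2\tau_i^2\E[\nu_i\mid O_i],\qquad \bar x_i=\frac{T_im(Z_i)}{\tau_i}+\bar g_i,\qquad \bar g_i=\E[g_i\mid O_i]=r\tau_i\E[y_i-\nu_i\mid O_i].
\]
The last identity is integration by parts. We have $\E[\nu^j\mid Z,T]\le C(\mu^0)^j$ for $j=1,2$. Apply Jensen's inequality to each of the two expressions for $\bar g_i$, using the Poisson central moments $\nu$ and $\nu+3\nu^2$ for the second. This gives
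\[
\E[\bar g_i^2+\bar g_i^4\mid Z_i,T_i]\le C\min(1,r^2\mu_i^0)\le C\psi(r^2\mu_i^0).
\]
Concavity of $\psi$ gives $\E[\psi(J_i-1)\mid Z_i,T_i]\le C\psi(r^2\mu_i^0)$. Thus the i.i.d.\ variables $H_i=\bar x_i^2+2\log J_i$ satisfy $\sum_i\E(H_i+H_i^2)\le Cc_0s$. By Chebyshev's inequality, $\sum_iH_i\le Cc_0s+O_P(\sqrt s)$. By (C4), $s\le Ck'\log p$. So for small $c_0$, with probability tending to one,
\[
4\sum_iH_i\le(1/2-\gamma)k'\log p .
\]
On this event, Lemma \ref{lem:overlap} bounds the conditional second moment of $d\bar P/dR$ by $\E p^{(1/2-\gamma)k'\xi\T\xi'}$, where $\xi'$ is an independent copy of $\xi$. The overlap $k'\xi\T\xi'$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial \cite[Theorem 4]{Hoe}. The second moment is therefore at most
\[
\big(1+5k'p^{-1/2-\gamma}\big)^{k'}\le\exp(5p^{\gamma-1/2})\to1 .
\]
Hence the conditional total variation distance tends to zero in probability. Averaging over the $O_i$ completes the proof. \hfill$\square$

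We return to Theorem \ref{thm:lower}. If $V_n$ is attainable and $h>0$ is fixed, then for either sign
\[
\limsup_n\ \sup_{\cP}\PP\big(\pm(\wh\theta-\theta)\ge h\sqrt{V_n}/2\big)\le\Phi(-h/2).
\]
Let $\bar P$ and $\bar P'$ be two mixtures whose values of $\theta$ differ by at least $h\sqrt{V_n}$. Comparing $\wh\theta$ with the midpoint of those values gives
\begin{equation}\label{sep}
\liminf\TV(\bar P,\bar P')\ge2\Phi(h/2)-1 .
\end{equation}

\textbf{Parts (i) and (ii).} Fix $\epsilon>0$, and put $t=\epsilon/(sr^2)$ and $q=\mu^0/(t+\mu^0)$. Suppose that
\[
0<\theta_1\le\kappa r,\qquad \theta_1^2\Lambda^0(t)\le c_0\epsilon .
\]
Take $D$ to be the identity. Let $\bar P$ have $\theta=0$ and $m=0$. Let $\bar P'$ have $\theta=\theta_1$ and $m=-\theta_1q/r$. Then $|m|\le\kappa$ and $n\E m^2\le\theta_1^2\Lambda^0(t)/(tr^2)\le c_0s$. By Lemma \ref{lem:reduce}, we may replace both mixtures by their reference laws.

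Revealing the $g_i$ can only increase the distance between the reference laws. Given $(Z_i,T_i,g_i)_{i\le n}$, we then compare independent Poisson variables with means $\nu_i=\mu_i^0e^{rg_i}$ and $\nu_ie^{a_i}$, where $a_i=\theta_1(1-q_i)T_i$. Put $\varsigma^2=\sum_i\nu_ia_i^2$. Then
\[
\E\varsigma^2=e^{r^2/2}\theta_1^2\,n\E[\mu^0(1-q)^2]\le e^{r^2/2}\theta_1^2\Lambda^0(t)=O(1).
\]
Since $\max_i|a_i|\le\theta_1\to0$, the log-likelihood ratio equals $\sum_ia_i(y_i-\nu_i)-(1+o(1))\varsigma^2/2$. Take any sequence of conditioning values with $\varsigma\to\varsigma_\infty<\infty$. Characteristic functions show that, under the first law, the log-likelihood ratio converges to $N(-\varsigma_\infty^2/2,\varsigma_\infty^2)$. The total variation distance is the mean of $(1-\text{likelihood ratio})_+$. So the conditional distance is $2\Phi(\varsigma/2)-1+o(1)$, uniformly for bounded $\varsigma$. As $\varsigma$ is tight and $x\mapsto\Phi(\sqrt x/2)$ is concave,
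\begin{equation}\label{close}
\TV(\bar P,\bar P')\le2\Phi\Big(\theta_1\sqrt{\Lambda^0(t)}/2\Big)-1+o(1).
\end{equation}
For (i), suppose that $V_n\Lambda^0(t)\le v<1$ along a subsequence. Take $h=\min(1,\sqrt{c_0\epsilon})$ and $\theta_1=h\sqrt{V_n}$. Then \eqref{sep} and \eqref{close} give $\Phi(h/2)\le\Phi(h\sqrt v/2)$, a contradiction.

For (ii), take $\epsilon=1$. The right side of \eqref{close} is eventually below $0.4$. So the two errors of the midpoint test add up to at least $0.6$.

\textbf{Part (iii).} Let $\iota=\mathbf 1\{\mu^0\le1\}$. Split the coordinates of $W$ into two blocks of size at least $p/5$, indexed by $u=\pm1$, and give block $u$ the variance $2+uT\iota$. Let $\bar P_u$ place $\xi$ in block $u$, with $m=0$ and $\theta=-ur^2/2$. By Lemma \ref{lem:reduce}, $\TV(\bar P_u,R_u)\to0$, where $R_u$ has
\[
\nu=\mu^0\exp\big\{-ur^2T/2+r(2+uT\iota)^{1/2}g\big\}.
\]
The law of $(Z,T,W)$ is the same under $R_1$ and $R_{-1}$. Keep that law, and use the display to define $R_u$ for all $u\in[-1,1]$. We bound the Fisher information of this path.

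If $\iota=0$, the score of one observation is $-\frac12r^2T\,\E[y-\nu\mid O]$. Its second moment given $(Z,T)$ is at most $Cr^4\mu^0$.

If $\iota=1$, then $\nu=\mu^0e^{r^2}e^{\sqrt vg-v/2}$ with $v=r^2(2+uT)$. Let $p_y(\nu)$ be the Poisson mass function. Gaussian integration by parts gives
\[
\partial_v\E p_y(\nu)=\tfrac12\E[\nu^2p_y''(\nu)]=\tfrac12\E\big[p_y(\nu)\{(y-\nu)^2-y\}\big],
\]
where the expectations are over $g$. So the score is $\frac12r^2T\,\E[(y-\nu)^2-y\mid O]$. Since $\E[\{(y-\nu)^2-y\}^2\mid\nu]=2\nu^2$, its second moment given $(Z,T)$ is at most $Cr^4(\mu^0)^2$.

The information in $n$ observations is thus at most $Cr^4n\E[\mu^0(\mu^0\wedge1)]\to0$, uniformly in $u$. The distance $\TV(R_{-1},R_1)$ is at most half the integral over $u$ of the mean absolute score, so it tends to zero. The two values of $\theta$ differ by $r^2$. By \eqref{sep}, no subsequence has $r^2\ge h\sqrt{V_n}$ for a fixed $h>0$. \hfill$\square$

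\subsection{Proofs of Theorem \ref{thm:iff} and Corollary \ref{cor:all}}\label{pf:iff}
\emph{Sufficiency.} Choose $\rho,L,M$ as in Section \ref{pf:eff}, using $\mu^0$ in place of $\mu$. By Lemma \ref{lem:class}, (C1)--(C3) hold uniformly over $\cP$, and $V(M)=(1+o(1))/\Lambda^0$. Now apply Lemma \ref{lem:var} and Theorem \ref{thm:normal}. This argument also works for growing $K$, provided that the baseline satisfies \eqref{lind}.

\emph{Necessity.} Suppose that $V_n=1/\Lambda^0$ is attainable. We use the identity
\begin{equation}\label{ident}
1-\Lambda^0(t)/\Lambda^0=\E_{Q^0}[\mu^0/(t+\mu^0)].
\end{equation}
We first show that $s^2=o(\Lambda^0)$. Otherwise $s\ge c\sqrt{\Lambda^0}$ along a subsequence. There, take $r^2=c_0c/\sqrt{\Lambda^0}$. Since $\psi(x)\le x$ and $\kappa\ge1/\log\Lambda^0$, eventually \eqref{rcond} holds and $V_n\le\kappa^2r^2$. Also $1/(sr^2)$ is bounded. Theorem \ref{thm:lower}(i) then gives $\Lambda^0(\epsilon)/\Lambda^0\to1$ for every $\epsilon>0$. By \eqref{ident}, $\mu^0\to0$ in $Q^0$-probability. Consequently
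\[
r^4n\E[\mu^0(\mu^0\wedge1)]=c_0^2c^2\,\E_{Q^0}(\mu^0\wedge1)\to0 .
\]
Part (iii) now gives $V_n/r^4\to\infty$. This is a contradiction, because that ratio is constant.

Next take $r^2=c_0s/\Lambda^0$, which is $o(1/s)$. Since $\kappa\ge1/\log s$, eventually \eqref{rcond} holds and $V_n\le\kappa^2r^2$. Part (i) gives $\Lambda^0(\epsilon\Lambda^0/s^2)/\Lambda^0\to1$ for every $\epsilon>0$. By \eqref{ident}, $s^2\mu^0/\Lambda^0\to0$ in $Q^0$-probability. This proves \eqref{iff}.

\emph{Corollary \ref{cor:all}.} Necessity is Theorem \ref{thm:lower}(i). Conversely, suppose that \eqref{nb} holds. Choose $\rho\downarrow0$ so slowly that $M=\rho^3/(sr^2)\ge1$ eventually and $\liminf V_n\Lambda^0(M)\ge1$. Take $L=\rho/r^2$. Then $1\le M\le\rho L$, and both $\delta_1$ and $\delta_2$ are $O(s/N^0(L))=o(1)$. Lemmas \ref{lem:var} and \ref{lem:class} and Theorem \ref{thm:normal} complete the proof. \hfill$\square$

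\subsection{Proof of Theorem \ref{thm:gauss}}
By Lemmas \ref{lem:design}(c) and \ref{lem:class}, (C2) holds at all levels with $K=C(1+\sigma)$, both over $\cP$ and for the designs $N(0,\Sigma)$. For the latter, $\mu$ has the same law as $\mu^0$.

(i) Put $\bar\sigma^2=2\log_+(n/s^2)$. Under $Q^0$, the variable $G=Z-\sigma$ is standard normal, and
\[
s^2\mu^0/\Lambda^0=(s^2/n)\exp(\sigma^2/2+\sigma G).
\]
Suppose that $\bar\sigma-\sigma\to\infty$. Then $s^2/n=e^{-\bar\sigma^2/2}$ eventually, and $(\bar\sigma^2-\sigma^2)/(1+\sigma)\to\infty$. Since $\log K=O(1+\sigma)$ and $s^2/\Lambda^0\le s^2/n$, condition \eqref{lind} holds. The sufficiency argument of Section \ref{pf:iff} applies over $\cP$, and Theorem \ref{thm:eff} applies to $N(0,\Sigma)$.

Conversely, suppose that $\bar\sigma\le\sigma+C$ along a subsequence. Since $s^2/n\ge e^{-\bar\sigma^2/2}$, we have $s^2\mu^0/\Lambda^0\ge e^{-C^2/2}$ on the event $\{G\ge C\}$. So the necessary condition \eqref{iff} fails.

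(ii) For fixed $x\ge0$ and $z=x\log n/\sigma$,
\[
\Lambda^0(n^x)\asymp n\E(\mu^0\wedge n^x)=ne^{\sigma^2/2}\Phi(z-\sigma)+n^{1+x}\Phi(-z)=n^{e(x)+o(1)},
\]
where $e(x)=1+b^2-(b-x/(2b))_+^2$. The function $e$ is nondecreasing and $1$-Lipschitz, and $e(x)-x$ decreases strictly from $1$ to $-\infty$. Let $x_1$ solve $e(x_1)-x_1=a$. Then $x_1\ge1-a>a$. Explicitly,
\[
x_1=1+b^2-a\quad\text{if }b^2\le1-a,\qquad x_1=2b\sqrt{1-a}\quad\text{otherwise}.
\]
Substitution shows that $e_*=e(x_1-a)$. Fix a small $\epsilon'\in(0,\epsilon)$.

For the upper bound, take $\rho=1/2$, $L=n^{x_1-\epsilon'}$ and $M=n^{x_1-a-\epsilon'}$. Then $N(L)/s$ grows like a positive power of $n$. Both $\delta_1$ and $\delta_2$ equal $n^{o(1)}s/N(L)$, so (C3) holds. Also $V(M)\le K^2/\Lambda(M)\le n^{-e_*+\epsilon'+o(1)}$. Lemma \ref{lem:var} and Theorem \ref{thm:normal} give the claim.

For the lower bound, take $r^2=n^{-x_1-\epsilon'}$. We have $\psi(u)\le C\frac u{1+u}\log^2(e+u)$. The event $\{\sigma Z>\log^2n\}$ has probability at most $e^{-c\log^3n}$, and by Cauchy--Schwarz it contributes $o(1)$ below. Hence
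\[
n\E\psi(r^2\mu^0)\le CN^0(r^{-2})\log^4n+o(1)=o(s),
\]
so \eqref{rcond} holds. Further, $\Lambda^0(1/(sr^2))\le n^{e_*+\epsilon'+o(1)}$. Since $e(x)-x$ decreases, $e_*-(x_1-a)\ge a$, that is, $e_*\ge x_1$. Thus $\kappa^2r^2\ge n^{-e_*-\epsilon'-o(1)}$. Theorem \ref{thm:lower}(ii) applies with $\theta_1^2\ge n^{-e_*-\epsilon'-o(1)}$, which completes the proof. \hfill$\square$

\end{document}
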